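# The finite-population data-selection constants: 2n/(2n−1) without repetition in dimensions two and three, and an exact formula in high dimension at a fixed selection fraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose $n$ of the $N$ points of a dataset in $\mathbb R^d$, using no point twice, so that their average has small mean squared distance to the data. Let $F^\circ(d,n,N)$ be the worst ratio of the best such loss to the optimal loss, and put $m=\min\{n,N-n\}\ge1$. For $d\in\{2,3\}$ we prove
$$F^\circ(d,n,N)=1+\frac{m^2}{n^2(2m-1)}.$$
Thus Petkov's planar bound $2n/(2n-1)$ needs no repetition, holds in $\mathbb R^3$, and is attained for every $N\ge2n$. We also determine $F^\circ(d,n,N)$ exactly, as a maximum of explicit rational functions, whenever $\min\{d,N-d\}\ge C_0(N/m)^3$, where $C_0$ is an absolute constant. The exponent $3$ cannot be lowered. In both ranges, if $n\le N/2$, allowing repetition does not change the constant.

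**Mathematics Subject Classification (2020).** Primary 68Q32; Secondary 62D05, 52A40.

**Keywords.** data selection, mean estimation, sampling without replacement, small subset sums, selection certificates.

## 1 Problem and context

For a multiset $D=\{z_1,\dots,z_N\}\subset\mathbb R^d$ and $1\le n<N$, put
$$L_D(z)=\frac1N\sum_{i=1}^N\|z-z_i\|^2,\qquad L_D^*=\min_z L_D(z),\qquad L_D^\circ(n)=\min_{A\subset[N],\,|A|=n}L_D\Big(\frac1n\sum_{i\in A}z_i\Big).$$
Let $L_D^*(n)\le L_D^\circ(n)$ be the corresponding minimum when indices may be repeated. With $0/0=1$, define
$$F^\circ(d,n,N)=\sup_{|D|=N}\frac{L_D^\circ(n)}{L_D^*},\qquad F(d,n,N)=\sup_{|D|=N}\frac{L_D^*(n)}{L_D^*}.$$

Hanneke, Moran, Shlimovich and Yehudayoff [1] asked for $F(d,n)=\sup_N F(d,n,N)$. They proved $F(1,n)=2n/(2n-1)$ in [2], and Petkov [3] proved that $F(2,n)$ has the same value for $n\geq 2$. His proof reduces the data to three points and selects them many times over, so it need not produce a sub-multiset of $D$. We remove repetition and find the dependence on the population size. Throughout,
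$$m=\min\{n,N-n\},\qquad t=m/N .$$

**Theorem 1.** *Let $d\in\{2,3\}$ and $1\le n<N$. Then*
$$F^\circ(d,n,N)=1+\frac{m^2}{n^2(2m-1)},$$
*and the supremum is attained. For $N\ge2n$ we have $F^\circ(d,n,N)=F(d,n,N)=2n/(2n-1)$.*

Applying this to $2n$ copies of a given planar dataset recovers the main theorem of [3]. The formula fails in dimension four for every $n\ge2$ and $N=2n+1$ (Remark 13). In high dimension the constant is governed by
$$\kappa=\max_{j\in\mathbb Z,\ 0\le j<td-1/2}\kappa_j,\qquad 
\kappa_j=\frac{dt^2(d-2j-1)-(1-2t)\,j(j+1)}{d\,\big[\,2(d-1)t-2j-(d-2j-1)/N\,\big]}.$$

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $1\le n<N$ and $\min\{d,N-d\}\ge C_0t^{-3}$, then*
$$F^\circ(d,n,N)=1+\frac{N}{n^2}\,\kappa .$$
*The supremum is attained, and for $n\le N/2$ it equals $F(d,n,N)$. In this range*
$$\kappa=t(1-t)-(1-2t)\sqrt{t(1-t)\Big(\frac1d-\frac1N\Big)}+O\Big(\frac1d\Big).$$

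For $n\le N/2$ the values are as follows. The last row is classical: a uniformly random subset gives the upper bound, and a regular simplex attains it.

| dimension | $F^\circ(d,n,N)$ | source |
|---|---|---|
| $d=2,3$ | $2n/(2n-1)$ | Theorem 1 |
| $C_0t^{-3}\le d\le N-C_0t^{-3}$ | $1+N\kappa/n^2$ | Theorem 2 |
| $d\ge N-1$ | $1+\frac{N-n}{n(N-1)}$ | random sampling |

So when a fixed fraction of the data is selected, the constant is determined in all but boundedly many dimensions. The exponent $3$ is best possible (Remark 14).

Ambrus, Bárány and Grinberg [4] and Pinasco [5] study small subset sums of zero-sum families, and Tinarrage [6] studies averages with repetition. These works normalize by the radius of the data, whereas we normalize by the variance. Zhang [7, Appendix G] gives sharp bounds when the selected points may carry arbitrary weights. Our Lemma 3 combines the vertex argument of [4] with the variance-decreasing Carathéodory reduction of [2, 3]. The selection in Proposition 4 is modelled on the corner certificate of [3, Lemma 7].

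## 2 Reduction to subset sums

Let $\mu$ be the mean of $D$, and put $v_i=z_i-\mu$ and $\Lambda=\sum_i\|v_i\|^2$. We may assume $\Lambda>0$. Since $L_D(z)=\Lambda/N+\|z-\mu\|^2$,
$$\frac{L_D^\circ(n)}{L_D^*}=1+\frac{N}{n^2}\cdot\frac{\Delta_n}{\Lambda},\qquad \Delta_n=\min_{|A|=n}\Big\|\sum_{i\in A}v_i\Big\|^2. \tag{1}$$
Complementary sets have opposite sums, so $\Delta_n=\Delta_{N-n}$. **From now on we assume $n\le N/2$**, so that $t=n/N$.

For a set $X$ of $s\geq 2$ indices, write $\bar v_X$ for its mean and $\Lambda_X=\sum_{i\in X}\|v_i-\bar v_X\|^2$ for its scatter. A uniformly random $k$-subset $A$ of $X$ satisfies
$$\mathbb E\sum_{i\in A}v_i=k\bar v_X,\qquad \mathbb E\Big\|\sum_{i\in A}v_i-k\bar v_X\Big\|^2=\frac{k(s-k)}{s(s-1)}\Lambda_X. \tag{2}$$

**Lemma 3 (Capped reduction).** *There is $x\in[0,\frac12]^N$, with at most $d+1$ coordinates in $(0,\frac12)$, such that*
$$\sum_i x_i=n,\qquad \sum_i x_iv_i=0,\qquad \sum_i x_i\|v_i\|^2\le t\Lambda .$$

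*Proof.* The $d+1$ scalar equations cut out a polytope in $[0,\frac12]^N$ that contains $(t,\dots,t)$. Take a vertex minimizing $\sum_i x_i\|v_i\|^2$. □

**Proposition 4.** *If $d\le3$ and $n\ge2$, then $\Delta_n\le c_nt\Lambda$, where $c_n=n/(2n-1)$.*

*Proof.* Take $x$ from Lemma 3. Put
$$H=\{i:x_i=\tfrac12\},\qquad T=\{i:0<x_i<\tfrac12\},\qquad q=|H|,\qquad \xi=\sum_{i\in T}x_i=n-\tfrac q2 .$$
Since $|T|\le4$, we have $\xi<2$, and $2\xi$ is an integer. Hence $\xi\le\frac32$, $c_n\xi\le1$ and $q\ge2n-3$.

Choose $A$ as follows. With probability $c_nx_i$, for each $i\in T$, take $i$ and a uniform $(n-1)$-subset of $H$. With the remaining probability $1-c_n\xi$, take a uniform $n$-subset of $H$. We have $q\ge n$ unless $n=2$ and $q=1$, and in that case $c_n\xi=1$. So the selection is well defined.

Let $k=|A\cap H|$. Using $c_n(2n-1)=n$,
$$\mathbb E\,k(q-k)=n(q-n)+c_n\xi(2n-1-q)=\tfrac12c_nq(q-1).$$
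By (2), the random choice inside $H$ contributes $\frac12c_n\Lambda_H$ to $\mathbb E\|\sum_Av_i\|^2$. This also holds for $q=1$, when $\Lambda_H=0$. Since $\sum_{T}x_iv_i=-\frac q2\bar v_H$, the conditional means contribute
$$c_n\sum_{i\in T}x_i\|v_i+(n-1)\bar v_H\|^2+(1-c_n\xi)n^2\|\bar v_H\|^2
=c_n\sum_{i\in T}x_i\|v_i\|^2+\tfrac12c_nq\|\bar v_H\|^2 .$$
The total is $c_n\sum_ix_i\|v_i\|^2\le c_nt\Lambda$. □

## 3 Stratified certificates

Let $d<N$, and put
$$h=N-d,\qquad \eta=1-2t,\qquad \omega^2=\frac{tdh}{N},\qquad\text{so that}\quad \tfrac12t\min\{d,h\}\le\omega^2\le t\min\{d,h\}.$$
The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A *splitting* is a partition $[N]=S\cup H$ with $|S|=d$. Given a splitting, put $e=\bar v_S-\bar v_H$, and put $u_i=v_i-\bar v_X$ for $i$ in the block $X\in\{S,H\}$. Then $\Lambda=\Lambda_S+\Lambda_H+\frac{dh}N\|e\|^2$. An $n$-set $A$ with $|A\cap S|=j$ satisfies
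$$\sum_{i\in A}v_i=\sum_{i\in A}u_i+(j-td)e .$$
Let $\mathbb E_j$ denote the average over these sets. By (2),
$$\mathbb E_j\Big\|\sum_{i\in A}v_i\Big\|^2=a_j\Lambda_S+a_j'\Lambda_H+b_j\frac{dh}N\|e\|^2, \tag{3}$$
where, with $z=j-td$,
$$a_j=\frac{j(d-j)}{d(d-1)}=\frac{dt(1-t)+\eta z-z^2/d}{d-1},\qquad a'_j=\frac{ht(1-t)-\eta z-z^2/h}{h-1},\qquad b_j=\frac{tz^2}{\omega^2}.$$

If $\omega$ is large and $|z|\le4\omega$, then $j=td(1+O(1/\omega))$ and $n-j=th(1+O(1/\omega))$. Such counts are therefore feasible, and $a_j=t(1-t)(1+O(1/\omega))$.

**Lemma 5 (Balanced count).** *Let $\omega$ exceed a large absolute constant. There are numbers $\kappa^*,\varepsilon$, an integer $j_0$ and a random $J\in\{j_0,j_0+1\}$, all depending only on $(d,n,N)$, such that for every dataset and every splitting*
$$\mathbb E\,\mathbb E_J\Big\|\sum_{i\in A}v_i\Big\|^2=\kappa^*\Lambda+\varepsilon\Lambda_H,\qquad 0\le\varepsilon\le C\eta t/\omega .$$
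*Both values of $td-J$ lie in $[\omega/3,3\omega]$, and $\kappa^*$ satisfies the expansion stated for $\kappa$ in Theorem 2.*

*Proof.* For $w\in[\omega/2,2\omega]$, let $J$ be supported on two consecutive integers and have mean $td-w$. Then $\mathbb Eb_J=t(w^2+\operatorname{Var}J)/\omega^2$, with $\operatorname{Var}J\le\frac14$. This is less than $\mathbb Ea_J$ at $w=\omega/2$ and greater at $w=2\omega$. By continuity we can choose $w$ with $\mathbb Ea_J=\mathbb Eb_J=:\kappa^*$.

Substituting $\mathbb E(J-td)^2=\kappa^*dh/N$ into the formulas for $a_j$ and $a_j'$ gives
$$\kappa^*\Big(1-\frac1N\Big)=t(1-t)-\frac{\eta w}d,\qquad \varepsilon:=\mathbb Ea_J'-\kappa^*=\frac{\eta wN}{d(h-1)}\le\frac{C\eta t}{\omega}.$$
Now apply (3). Finally, $w^2=\kappa^*\omega^2/t-\operatorname{Var}J=(1-t)\omega^2+O(\omega)$. Hence $w=\sqrt{1-t}\,\omega+O(1)$, which gives the expansion. □

The next two sections use the dimension constraint to remove the term $\varepsilon\Lambda_H$.

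## 4 Tilted certificates

In Sections 4 and 5 we assume that $t\omega$ exceeds a sufficiently large absolute constant. The constants $c,C$ do not depend on this threshold. We also suppose, for a contradiction, that
$$f(A):=\Big\|\sum_{i\in A}v_i\Big\|^2-\kappa^*\Lambda>0\qquad\text{for every $n$-set }A. \tag{4}$$

Write $\Phi_j=\mathbb E_jf$. By Lemma 5, each splitting has a count $j$, which we fix, such that
$$W:=td-j\in[\omega/3,3\omega],\qquad 0<\Phi:=\Phi_j\le C\eta t\Lambda_H/\omega. \tag{5}$$
In particular $\eta>0$ and $\Lambda_H>0$. So $f$ is positive and has a small mean. We show that this restricts both its linear and its quadratic part.

On $\mathbb R^S$ we use the norm $\|\delta\|_t=\max\{\|\delta\|_\infty,\sqrt t\,\|\delta\|_2\}$ and its dual norm $\|\cdot\|_*$. Note that $|\rho_i|\le\|\rho\|_*$ for every $\rho$ and $i$. We write $K_i$ for the indicator of $i\in A$.

**Lemma 6 (Linear part).** *Let $2\le k\le td$, and let $K$ be uniform on the slice $\{K\in\{0,1\}^S:\sum_i K_i=k\}$. If a polynomial $\varphi$ of degree at most two is nonnegative on the slice, then*
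$$\big\|(\operatorname{Cov}(\varphi,K_i))_{i\in S}\big\|_*\le C\,\mathbb E\varphi .$$

*Proof.* We use the standard eigenspace decomposition on the slice (see [8]). Let $\mathcal L\varphi=\frac1d\sum_\tau(\varphi\circ\tau-\varphi)$, where $\tau$ ranges over the transpositions of $S$. This operator is self-adjoint. With $\nu=2(d-1)/d\ge\frac32$, it satisfies
$$\mathcal LK_i=\frac kd-K_i,\qquad \mathcal L(K_iK_l)=\frac{k-1}d(K_i+K_l)-\nu K_iK_l\quad(i\ne l).$$
Hence $\varphi=\mathbb E\varphi+\varphi_1+\varphi_2$, where $\varphi_1=\sum_i\rho_iK_i$ with $\sum_i\rho_i=0$, the function $\varphi_2$ is orthogonal to affine functions, and $\mathcal L\varphi_2=-\nu\varphi_2$. In particular $\operatorname{Cov}(\varphi,K_i)=a_k\rho_i$. The operator $\exp(\mathcal L)$ contracts $L^1$, and
$$\exp(\mathcal L)\varphi-\exp(-\nu)\varphi=(1-\exp(-\nu))\,\mathbb E\varphi+(\exp(-1)-\exp(-\nu))\,\varphi_1 .$$
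Therefore $\mathbb E|\varphi_1|\le C\,\mathbb E\varphi$.

Fix $\delta$ with $\|\delta\|_t\le1$. Generate $K$ by drawing $k$ disjoint pairs $(i_r,i_r')$ uniformly, and choosing one point of each pair by an independent fair sign. Put $\sigma_r=\rho_{i_r}-\rho_{i'_r}$ and $\theta_r=\delta_{i_r}-\delta_{i'_r}$. Khintchine's inequality says that $\mathbb E|\sum_r\pm\sigma_r|\ge\|\sigma\|_2/\sqrt2$ for fixed $\sigma$ [9]. Together with the symmetry of the signs and Cauchy–Schwarz, it gives
$$\mathbb E|\varphi_1|\ge c\,\mathbb E\|\sigma\|_2\ge c\sum_r\mathbb E\frac{|\sigma_r\theta_r|}{\|\theta\|_2},$$
where terms with $\theta_r=0$ are omitted. Conditionally on any one pair,
$$\mathbb E\|\theta\|_2^2\le4+4\,\frac{k-1}{d-2}\|\delta\|_2^2\le8 .$$
Conditional Jensen now yields
$$\mathbb E|\varphi_1|\ge ck\,|\mathbb E\sigma_1\theta_1|=\frac{2ck}{d-1}\Big|\sum_i\rho_i\delta_i\Big|\ge c\,a_k\Big|\sum_i\rho_i\delta_i\Big|. \qquad\square$$

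For a block $X$ of size $s$ and $i\in X$, put
$$\bar\beta_X=\frac{\Lambda_X}{s-1},\qquad \beta_i=\frac{s\|u_i\|^2-\bar\beta_X}{s-2}.$$
The average of the $\beta_i$ over $X$ is $\bar\beta_X$. We abbreviate $\bar\beta=\bar\beta_S$.

**Lemma 7 (Quadratic part).** *There are $\pi_S,\pi_H\in[\frac12,1]$ with the following property. If $\delta\in[-1,1]^N$ has sum zero over each block, then*
$$\pi_S\sum_{i\in S}\beta_i\delta_i^2+\pi_H\sum_{i\in H}\beta_i\delta_i^2\le\Big\|\sum_{i=1}^N\delta_iu_i\Big\|^2+\frac{64\,\Phi}{t^2}.$$

*Proof.* Consider a block $X$ of size $s$ from which $k$ points are to be selected, and put $r=\lfloor ts/2\rfloor$. Then $r\ge\max\{2,ts/4\}$ and $r\le\min\{k,s-k\}$. Draw uniformly $r$ disjoint pairs in $X$ and $k-r$ further points. Do this independently in the two blocks. Let $A$ consist of the further points and one point of each pair $P=(i,i')$, chosen by a sign $\epsilon_P$. With independent fair signs, $\mathbb Ef=\Phi$.

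Now tilt the signs. Given one fair sign $\epsilon$, let the $\epsilon_P$ be independent with means $\epsilon\theta_P$, where
$$\theta_P=\frac{t(s-1)}{8r}(\delta_i-\delta_{i'})\in[-1,1].$$
Then $\mathbb E\epsilon_P=0$, and $\mathbb E\epsilon_P\epsilon_{P'}=\theta_P\theta_{P'}$ for $P\ne P'$. Hence $\mathbb Ef$ changes by $\mathbb E\sum_{P\ne P'}\langle Y_P,Y_{P'}\rangle$, where
$$Y_P=\frac{t(s-1)}{16r}Z_P,\qquad Z_P=(\delta_i-\delta_{i'})(u_i-u_{i'}).$$

Put $g_X=\sum_X\delta_iu_i$ and $G_X=\sum_X\delta_i^2\|u_i\|^2$. Summing over two-element subsets of $X$,
$$\sum_PZ_P=sg_X,\qquad\sum_{P\ni i}Z_P=s\delta_iu_i+g_X,\qquad \sum_P\|Z_P\|^2=sG_X+\Lambda_X\sum_X\delta_i^2+2\|g_X\|^2.$$
Inclusion–exclusion gives
$$\begin{aligned}\sum_{P\cap P'=\emptyset}\langle Z_P,Z_{P'}\rangle&=\Big\|\sum_PZ_P\Big\|^2-\sum_i\Big\|\sum_{P\ni i}Z_P\Big\|^2+\sum_P\|Z_P\|^2\\&=(s-1)(s-2)\Big(\|g_X\|^2-\sum_X\beta_i\delta_i^2\Big).\end{aligned}$$
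There are $s(s-1)(s-2)(s-3)/4$ terms on the left. Set
$$\pi_X=\frac{(r-1)(s-1)^2}{rs(s-3)}.$$
This lies in $[\frac12,1]$, because $r\geq 2$ and $r(s+1)\le(s-1)^2$. The tilted expectation of $f$ is
$$\Phi+\frac{t^2}{64}\Big[2\langle g_S,g_H\rangle+\sum_{X\in\{S,H\}}\pi_X\Big(\|g_X\|^2-\sum_{i\in X}\beta_i\delta_i^2\Big)\Big].$$
It is positive by (4), and $\pi_X\le1$ gives the claim. □

Define the following vectors in $\mathbb R^S$, each with sum zero:
$$p_i=\langle e,u_i\rangle,\qquad\tilde\beta_i=\beta_i-\bar\beta,\qquad\ell=2p-\frac2d\tilde\beta,\qquad\rho=\eta\tilde\beta-W\ell .$$
Also put
$$B=\|e\|^2-\frac{\bar\beta}d-\frac{\bar\beta_H}h,\qquad B_0=\frac{\eta\bar\beta}{\omega}.$$

**Lemma 8.** (a) *Every splitting satisfies $\|\rho\|_*\le C\Phi/t$ and, for $i\in S$,*
$$\|v_i-\bar v_H\|^2\le\Big(1+\frac\eta W\Big)\beta_i-\frac{\rho_i}W+\frac{2\Phi}{W^2}+\frac{\bar\beta_H}h .$$
(b) *If $\Lambda_H\le C_1\bar\beta/t$ for a fixed absolute constant $C_1$, then*
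$$\Phi\le CB_0,\qquad cB_0\le B\le CB_0,\qquad\|\tilde\beta\|_*\le\frac{C\bar\beta}t,\qquad\|p\|_*\le\frac Ct\Big(B_0+\frac{\bar\beta}d\Big).$$

*Proof.* Work under $\mathbb E_k$ with $k\in\{j,j+1\}$. The event $\{i\in A,\ i'\notin A\}$, for distinct $i,i'\in S$, has probability $a_k$. On this event, the other selected $u$'s have a sum with mean $-\frac{k-1}{d-2}(u_i+u_{i'})$. So replacing $i$ by $i'$ lowers $f$ on average by
$$\frac{d-2k}{d-2}\big(\|u_i\|^2-\|u_{i'}\|^2\big)+2(k-td)(p_i-p_{i'}).$$
The covariances of $f$ with the $K_i$, $i\in S$, sum to zero. Hence their vector is $a_k(\eta\tilde\beta+(k-td)\ell)$. Apply Lemma 6 to the average of $f$ over $A\cap H$. Since $a_k\ge ct$, this gives
$$\|\rho\|_*\le C\Phi_j/t,\qquad\|\rho+\ell\|_*\le C\Phi_{j+1}/t. \tag{6}$$

By (3), for every integer $r$ with $-1\le r\le W$,
$$0<\Phi_{j+r}=\Phi+\eta(\bar\beta-\bar\beta_H)\,r-B\,r(2W-r). \tag{7}$$
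Taking $r=\lfloor W\rfloor$ yields
$$B\le\frac{\eta\bar\beta}W+\frac{2\Phi}{W^2}. \tag{8}$$
The definitions give
$$\|v_i-\bar v_H\|^2=\|u_i+e\|^2=\beta_i+\ell_i+B+\frac{\bar\beta_H}h .$$
Substituting $\ell_i=(\eta\tilde\beta_i-\rho_i)/W$ and (8) proves (a).

Under the hypothesis of (b), inequalities (5) and (8) give $\Phi\le CB_0$ and $B\le CB_0$. Also $\bar\beta_H\le\bar\beta/4$ and $\Phi\le\eta\bar\beta/4$. So (7) with $r=-1$ gives $B\ge cB_0$. Next,
$$\Phi_{j+1}=2\Phi+2B-\Phi_{j-1}\le CB_0,$$
and (6) gives $\|\ell\|_*\le CB_0/t$. The last two bounds follow from $\eta\tilde\beta=\rho+W\ell$ and $p=\ell/2+\tilde\beta/d$. □

## 5 The bound in high dimension

We first find a splitting in which a single point carries a fixed share of $\Lambda_H$. We then show that this point cannot be a combination of the points of $S$ with bounded coefficients.

For $l\in H$, let $v_0$ and $\Lambda_0$ be the mean and the scatter of $H\setminus\{l\}$. Adjoining a point $v_i$ to $H\setminus\{l\}$ produces a set with scatter
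$$\Lambda_0+(1-1/h)\|v_i-v_0\|^2. \tag{9}$$

**Lemma 9.** *Choose a splitting that minimizes $\Lambda_H$, and let $\Gamma=\|u_l\|^2$ be the largest of the $\|u_i\|^2$ over $i\in H$. Then $\Lambda_H\le3\Gamma$, and $\beta_i\ge\Gamma/4$ for every $i\in S$.*

*Proof.* By minimality and (9), $\|v_i-v_0\|\ge\|v_l-v_0\|$ for $i\in S$. Since $\bar v_H=v_0+(v_l-v_0)/h$, it follows that $\|v_i-\bar v_H\|^2\ge\Gamma$.

Put $Q=\Lambda_H/\Gamma\le h$ and $S_0=\{i\in S:\beta_i<\Gamma/4\}$. We claim that
$$|S_0|\le Q/4. \tag{10}$$
This is clear if $Q\ge4d$. Otherwise $Q\le4\min\{d,h\}\le8\omega^2/t$. By (5), the last two terms in Lemma 8(a) then total at most $C\Gamma/\omega$. Hence $-\rho_i\ge W\Gamma/4$ for $i\in S_0$. Testing the bound $\|\rho\|_*\le CQ\Gamma/\omega$ on the indicator of $S_0$ gives
$$|S_0|\le\frac{CQ}{\omega^2}\max\big\{1,\sqrt{t|S_0|}\big\}.$$
As $tQ\le8\omega^2$, we obtain $|S_0|\le CQ/\omega^2$, which proves (10).

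Let $\delta$ be a vertex of the polytope
$$\Big\{\delta\in[-1,1]^N:\ \delta|_{S_0}=0,\ \ \sum_S\delta_i=\sum_H\delta_i=0,\ \ \sum_i\delta_iu_i=0\Big\}.$$
Outside $S_0$, at most $d+2$ of its coordinates differ from $\pm1$. Therefore
$$\Sigma:=\Gamma\sum_{S}\delta_i^2+\sum_H\|u_i\|^2\delta_i^2\ge(d-|S_0|)\Gamma+\Lambda_H-(d+2)\Gamma\ge\tfrac34\Lambda_H-2\Gamma .$$
On $H$ we have $\beta_i\ge\|u_i\|^2-\bar\beta_H/(h-2)$. So the left side of Lemma 7 is at least $\Sigma/8-C\Lambda_H/h$. By (5), its right side is at most $C\Lambda_H/(t\omega)$. Thus $\Sigma\le\Lambda_H/12$, which gives $Q\le3$. By (10), $S_0$ is empty. □

**Lemma 10.** *There are a splitting and an index $l\in H$ such that $y=v_l-v_0$ is nonzero and*
$$\Lambda_H\le4\|y\|^2\le\frac{C\bar\beta}t,\qquad y=\sum_{i\in S}\alpha_i(v_i-v_0)\quad\text{with all }|\alpha_i|\le1 .$$

*Proof.* Start from the splitting and the index of Lemma 9. There $\Lambda_H\le3\Gamma\le12\bar\beta$, so Lemma 8(b) applies. It gives $\|e\|^2\le C\bar\beta$ and
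$$\|u_i\|^2\le\beta_i+\bar\beta/d\le C\bar\beta/t\qquad(i\in S).$$
Since $\|\bar v_H-v_0\|^2\le\Gamma$, we obtain
$$\Gamma\le\|v_i-v_0\|^2\le C\bar\beta/t\qquad(i\in S\cup\{l\}).$$

These $d+1$ vectors $v_i-v_0$ are linearly dependent. In a nontrivial dependence, let $l'$ be an index whose coefficient has the largest modulus. If $l'\ne l$, exchange $l$ and $l'$ between the blocks. The point $v_0$ is unchanged, and $y=v_{l'}-v_0$ has the required representation.

By (9), the new $\Lambda_H$ is at most $3\Gamma+\|y\|^2\le4\|y\|^2$. The exchange lowers $\Lambda_S$ by at most $2\|u_{l'}\|^2\le C\Lambda_S/(td)$. So the new $\bar\beta$ is at least half the old one. □

**Proposition 11.** *If $t\omega$ exceeds a sufficiently large absolute constant, then every dataset of $N$ points in $\mathbb R^d$ satisfies $\Delta_n\le\kappa^*\Lambda$.*

*Proof.* Assume (4), and take the splitting of Lemma 10. Lemma 8(b) applies to it. Put
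$$e_0=\bar v_S-v_0=e+\frac yh,\qquad k=n-j=th+W,\qquad\chi=\frac{\Lambda_0}{(h-1)(h-2)}\le\frac{C\|y\|^2}{h^2}.$$

*Step 1: $y$ is almost orthogonal to the points of $S$.* For $\iota\in\{0,1\}$, let $\varphi_\iota$ be the conditional mean of $f$, under $\mathbb E_j$, given $(K_i)_{i\in S}$ and $K_l=\iota$. By (2),
$$\varphi_\iota=\Big\|\sum_SK_iu_i-We_0+(\iota-t)y\Big\|^2+\chi(k-\iota)(h-1-k+\iota)-\kappa^*\Lambda .$$
Both values of $K_l$ have probability at least $ct$. Hence $\varphi_\iota>0$ and $\mathbb E\varphi_\iota\le C\Phi/t\le C\eta\|y\|^2/\omega$. Moreover
$$\varphi_1-\varphi_0=2\sum_SK_i\langle y,u_i\rangle-2W\big(\langle y,e_0\rangle-\chi\big)+\eta\big(\|y\|^2-h\chi\big).$$
Taking expectations gives the first line below. Applying Lemma 6 to $\varphi_0$ and $\varphi_1$ gives the second:
$$|\langle y,e_0\rangle-\chi|\le\frac{C\eta\|y\|^2}\omega\le\frac{CB_0}t, \tag{11}$$
$$\big\|(\langle y,u_i\rangle)_{i\in S}\big\|_*\le\frac{C\eta\|y\|^2}{t\omega}\le\frac{CB_0}{t^2}. \tag{12}$$

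*Step 2: the coefficients of $y$ are small.* By (9), $\bar\beta_H/h=\chi(h-2)/h+\|y\|^2/h^2$. Expanding $\|e\|^2=\|e_0-y/h\|^2$ therefore gives
$$\|e_0\|^2=B+\frac{\bar\beta}d+\chi+\frac2h\big(\langle y,e_0\rangle-\chi\big).$$
By (11), the last term is $O(B_0/(th))$, and $th\ge\omega^2$. With Lemma 8(b) we get
$$c\Big(B_0+\frac{\bar\beta}d+\chi\Big)\le\|e_0\|^2\le\frac{C\bar\beta}\omega. \tag{13}$$

Put
$$\zeta=\sum_S\alpha_i,\qquad \delta_i=\alpha_i-\frac\zeta d\in[-2,2],\qquad g=\sum_S\delta_iu_i,\qquad M=\max\{1,\|\delta\|_t\}.$$
Then $y=g+\zeta e_0$, and so
$$\zeta\|e_0\|^2=\langle y,e_0\rangle-\sum_S\delta_ip_i-\frac{\langle g,y\rangle}h .$$
Bound the three terms by (11), Lemma 8(b) and (12), respectively. In view of (13),
$$|\zeta|\le\frac{CM}t,\qquad\|g\|^2\le2\|y\|^2+2\zeta^2\|e_0\|^2\le\frac{C\bar\beta}t\Big(1+\frac{M^2}{t\omega}\Big). \tag{14}$$

Apply Lemma 7 to $\delta/2$, extended by zero on $H$. Since $\Phi/t^2\le C\bar\beta/t$, we obtain
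$$\sum_S\beta_i\delta_i^2\le2\|g\|^2+C\bar\beta/t .$$
In the other direction, $\|(\delta_i^2)_i\|_t\le2M$, so
$$\sum_S\beta_i\delta_i^2\ge\bar\beta\|\delta\|_2^2-2M\|\tilde\beta\|_*\ge\bar\beta\|\delta\|_2^2-CM\bar\beta/t .$$
Combining these with (14),
$$M^2\le4+t\|\delta\|_2^2\le CM+\frac{CM^2}{t\omega}.$$
As $t\omega$ is large, $M\le C$ and $|\zeta|\le C/t$.

*Step 3: the contradiction.* By (11), (12) and the bound on $\chi$,
$$\|y\|^2=\langle y,g\rangle+\zeta\langle y,e_0\rangle\le\frac{C\|y\|^2}{t\omega}.$$
This is impossible, because $y\ne0$ and $t\omega$ is large. □

## 6 Proofs of the theorems

**Proposition 12 (Extremal examples).** *Let $1\le s\le d$, $r\ge1$ and $j\ge0$ be integers with $sr<N$. Suppose that $x=rt\le\frac12$ and $2j+1<2sx$. Put*
$$c(s,x,j)=\frac{sx^2(s-2j-1)-(1-2x)j(j+1)}{sx\,\big[\,2(s-1)x-2j-(s-2j-1)x/n\,\big]}.$$
*There is a dataset of $N$ points in $\mathbb R^d$ on which every selection of $n$ points, even with repetition, has centred sum of squared norm at least $c(s,x,j)\,t\Lambda$.*

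*Proof.* Put $\lambda=(1-2x)/(2sx-2j-1)\ge0$. Choose $w_1,\dots,w_s\in\mathbb R^d$ with Gram matrix $I+\lambda\mathbf 1\mathbf 1^{\mathsf T}$. Take $r$ copies of each $w_i$ and $N-sr$ copies of the origin.

Suppose a selection uses $w_i$ exactly $k_i$ times, and let $k=\sum_ik_i$. Its centred sum has squared norm
$$\sum_i(k_i-x)^2+\lambda(k-sx)^2=R+\sum_ik_i(k_i-1)+\lambda(k-j)(k-j-1), \tag{15}$$
where $R=sx^2+\lambda(s^2x^2-j(j+1))$. The last two terms of (15) are nonnegative. Also
$$t\Lambda=sx(1+\lambda)-sx^2(1+s\lambda)/n .$$
Multiplying $R$ and $t\Lambda$ by $2sx-2j-1$ shows that $R/(t\Lambda)=c(s,x,j)$. □

*Proof of Theorem 1.* By (1) and the symmetry $\Delta_n=\Delta_{N-n}$, it suffices to treat $n\le N/2$.

For $n=1$ we have $\Delta_1\le\Lambda/N$, with equality for $N$ equally spaced points on a circle. For $n\ge2$, Proposition 4 gives $\Delta_n\le c_nt\Lambda$. For the lower bound, apply Proposition 12 with $s=2$, $j=0$ and $r=\lfloor N/(2n)\rfloor$. Then $\frac14<x\le\frac12$ and $c(2,x,0)=c_n$. Both lower bounds remain valid with repetition. Now use (1). □

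*Proof of Theorem 2.* Again let $n\le N/2$. The hypothesis gives $(t\omega)^2\ge C_0/2$. So Proposition 11 applies when $C_0$ is large, and $\Delta_n\le\kappa^*\Lambda$.

Apply Proposition 12 with $s=d$, $r=1$ and an integer $0\le j<td-\frac12$. Then $R=\kappa_j\Lambda$. Split this dataset into the points $w_i$ and the copies of the origin, so that $\Lambda_H=0$. By Lemma 5, the stratified selection has mean squared error $\kappa^*\Lambda$. Hence $\kappa_j\le\kappa^*$.

For $j=j_0$, formula (15) shows that every set in the support of that selection has squared error exactly $R$. Thus $\kappa_{j_0}=\kappa^*$, and so $\kappa=\kappa^*$. The same dataset attains the bound, with or without repetition. The expansion of $\kappa$ is part of Lemma 5. □

**Remark 13 (Dimension four).** Let $n\ge2$ and $N=2n+1$, so that $\eta=1/N\le\frac15$. Proposition 12 with $s=4$ and $r=j=1$ gives
$$c(4,t,1)=\frac{1-4\eta+\eta^2}{2(1-\eta)(1-4\eta)}>\frac{1-\eta}{2(1-2\eta)}=c_n .$$
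Indeed, $(1-4\eta+\eta^2)(1-2\eta)-(1-\eta)^2(1-4\eta)=2\eta^3$. Hence $F^\circ(4,n,2n+1)\ge F(4,n,2n+1)>2n/(2n-1)$.

**Remark 14 (The exponent 3).** The identity $\kappa=\kappa^*$ and the lower bound in Theorem 2 used only that $\omega$ is large. Let $N$ be even, and let $td\to\infty$, $t^3d\to0$ and $d/N\to0$. Then the formula of Theorem 2 has the value
$$1+\frac1n\Big(1-\frac{1+o(1)}{\sqrt{td}}\Big).$$
Now take the example for $(d,n,N/2)$ and double each point. This does not change the ratio with repetition, so
$$F^\circ(d,n,N)\ge F(d,n,N/2)\ge1+\frac1n\Big(1-\frac{1+o(1)}{\sqrt{2td}}\Big).$$
The second value is larger. So Theorem 2 is false with $t^{-3}$ replaced by $t^{-a}$ for any $a<3$.

**Remark 15 (Remaining cases).** We have not computed $C_0$. Theorems 1 and 2 do not determine $F^\circ(d,n,N)$ for $d=1$, for $4\le d<C_0t^{-3}$, or for $N-C_0t^{-3}<d<N-1$. They also do not determine the supremum over $N$ when $d\ge4$.

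## AI assistance disclosure

An AI system found these proofs and wrote this paper. The proofs have not been machine-checked or peer reviewed.
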